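# Euclidean Distance-Optimal Planning on 2D Grids in Linear Time on a Real RAM with Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-processing can make a grid path as short as the best path in its homotopy class, but the shortest path may lie in another class. On a 2D map of $N$ free and blocked cells, the best known worst-case bound for finding the true Euclidean shortest path is $O(N\log N)$. We present Bundled Wavefront Planning (BWP), a deterministic algorithm that finds this path between two grid vertices in $O(N)$ time and space, without preprocessing. The bound equals that of breadth-first search and is optimal. Within the same bound, BWP computes the exact obstacle-avoiding distance from any set of source vertices to every vertex of the map. The bounds hold on a real RAM with unit-cost square roots and unit-cost rounding of polynomially bounded numbers.

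## Introduction

Grids are a standard representation of 2D environments in robotics and games. They are easy to update, and a shortest path along their edges can be found in linear time. That path is usually not a shortest path in the plane. Visibility graphs (Lozano-Pérez and Wesley 1979) give the true optimum, but they can be much larger than the grid. A cheaper approach is to search the grid and then shorten the result. Senthil Kumar, Aine, and Likhachev (2021) designed Homotopic Visibility Graph Planning (HVG) to return a path no longer than the optimum in the homotopy class of the grid path. They attribute its remaining excess length to the grid search choosing the wrong class. This raises the question of whether the optimum over all classes is inherently more expensive than a grid search.

We show that, asymptotically, it is not. On a real RAM with square roots and rounding, BWP finds a Euclidean shortest path on a 2D map of $N$ free and blocked cells in $O(N)$ time (Theorem 1). Like breadth-first search, it spends time only on cells that are about as close to the start as the goal is, or closer. It also computes the exact distances to all vertices, known as the Euclidean geodesic distance transform, in $O(N)$ time (Theorem 2).

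The difficulty is that a single grid edge can be crossed by polynomially many pieces of the wavefront. Dividing the wavefront at each grid vertex therefore takes a binary search, even when the priority queue is replaced by buckets. BWP avoids these searches by moving narrow *bundles* of rays along their own trajectories. An exact division is needed only where rays are eliminated, and the eliminated rays pay for it. Any other division may be placed approximately. Such divisions are rarely expensive: many rays in a narrow bundle must mostly have come from far away, so they spread slowly.

The next sections review related work, fix terminology, describe BWP, and prove its correctness and running time.

## Related Work

Post-processing methods include string pulling (Han, Uras, and Koenig 2020) and HVG. In a triangulated domain, the shortest path in a given homotopy class can be computed with funnels (Hershberger and Snoeyink 1994). These methods do not optimize over all classes.

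Among any-angle planners, Theta\* (Daniel et al. 2010) is not optimal. ANYA (Harabor et al. 2016) and the planners of Zou and Borst (2026) are optimal, but we know of no linear worst-case bound for them. Ibrahim et al. (2024) report linear running time for a one-to-all marching method. Their worst-case analysis gives $O(N\log N)$, and the linear behavior is empirical. Their method also evaluates visibility by a numerical scheme.

The best previous guarantees come from computational geometry. For polygonal obstacles with $n$ vertices, Hershberger and Suri (1999) obtain $O(n\log n)$ time. For $h$ obstacles, the algorithm of Wang (2021), with the triangulation of Chan (2026), takes $O(n+h\log h)$ time. A cluttered grid has $h=\Theta(N)$, so both bounds become $O(N\log N)$. Linear time is known for Euclidean distance transforms without obstacles (Breu et al. 1995). It is also known for shortest paths in planar graphs (Henzinger et al. 1997) and in several sparse geometric graph classes (Gudmundsson, Sha, and Wong 2026). Visibility graphs of grid maps are in general neither planar nor sparse.

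BWP uses several known ideas. Propagating intervals with a common origin goes back to Mitchell, Mount, and Papadimitriou (1987). Separate wavefronts for different directions, tree-stored wavefronts, and predicted bisector events appear in Hershberger and Suri (1999). Bucket queues are due to Dial (1969). Splitting a list at a cost that depends only on its smaller part underlies linear-time Jordan sorting (Hoffmann et al. 1986). Our contribution is the use of moving bundles, together with a rule for cutting them and a proof that their total cost is linear.

## Terminology

A map is a $W\times H$ array of unit cells, each free or blocked, with $N=WH$. Cells outside the map are blocked. A path is *free* if it lies in the union of the closed free cells. A *vertex* is an integer point. Given a nonempty set $S$ of source vertices in free space, $d(p)$ is the length of a shortest free path from $S$ to $p$. A single query has $S=\{s\}$ and a goal vertex $g$.

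We fix $\varepsilon=0.01$. "Almost every" means all but finitely many. No general position is assumed.

**Model:** Real arithmetic, comparisons and square roots take unit time. So does rounding a real of magnitude $N^{O(1)}$ to an integer.

**Generator:** A *corner* is a vertex incident to exactly one blocked cell, or to exactly two that are diagonally opposite. Free space is locally convex everywhere else, so taut paths bend only at corners. The *generators* are the sources and the reachable corners. For a generator $u$, let $f_u(p)=d(u)+|up|$.

**Column, Gate and Room:** A *column* is a vertical grid line. We identify a point of a column with its height. A *gate* is a unit edge of a column, without its endpoints, whose left cell is free. A *room* is a maximal vertical stack of free cells, and so is a free rectangle of width one.

**Ownership:** A segment is *eastward* if it points to the right and has slope in $[-1,1]$. A generator $u$ *reaches* $p$ if $up$ is free and eastward. Define
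$$F(p)=\min\{f_u(p): u\text{ reaches }p\},$$
with $F(p)=\infty$ if no generator reaches $p$. A generator attaining this minimum *owns* $p$. Clearly $F\ge d$.

These definitions have rotated copies for north, west and south. BWP runs all four copies, which share only the clock and the information stored at vertices. We describe the eastward copy.

**Entry:** An *entry* $(u,I)$ is a generator $u$ with a closed interval $I$ of positive length on a column. Its *rays* are the segments from $u$ to $I$, and its *value* at $p\in I$ is $f_u(p)$. Its *projection* is the interval that its extended rays cover on the next column. An entry whose interval loses all its length is deleted.

**Bundle:** A *bundle* is a list of entries on one column, in increasing order and with disjoint interiors. Its *span* is the smallest interval containing them, and its *width* is the length of the span. A bundle is *exact* if its intervals fill the span, each generator owns almost every point of its interval, and the values are continuous on the span. To *clip* a bundle is to remove everything beyond a given height, by walking in from that end.

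## BWP Algorithm

Algorithm 1 proceeds in rounds. Bundles of width at most $\varepsilon$ *wait* on a column until a gate that they meet is expanded. They are then *retired*: their spans are recorded, and their entries move to the next column. The argument of Insert is called a *child*. Its *parent* is the vertex $u$ in line 6 or the bundle $X$ in line 10.

An *offer* from an entry $(u,I)$ to a vertex $v\in I$ sets $\mathrm{key}(v)=f_u(v)$ if this lowers the key. In that case $u$ becomes the predecessor of $v$.

**Algorithm 1: Bundled Wavefront Planning (BWP)**

```
Input: a map, sources S, and optionally a goal g
 1  key = 0 for sources; key = ∞ for other vertices and for gates
 2  for τ = 0, ε, 2ε, ... while some unsettled vertex or
                                unexpanded gate has a finite key
 3      for each unsettled vertex u with key(u) ≤ τ − 0.1
 4          settle u at distance key(u); if u = g, return its path
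 5          for each direction, and each free cell with u on its left side
 6              Insert(the one-entry bundle (u, right side of that cell))
 7      for each unexpanded gate e with key(e) ≤ τ
 8          mark e expanded; retire all waiting bundles whose spans meet e
 9          while two consecutive ones have joint width ≤ ε/6, merge them
10          for each resulting bundle X: Insert(Advance(X))
```

**Separating two entries:** Let $A=(u,[a,a'])$ and $B=(v,[b,b'])$ lie on column $x+1$. Suppose their rays are eastward, are free up to column $x$, and meet that column on the left side of one room, with those of $A$ weakly below those of $B$. The entries *conflict* if $b<a'$. We then define two functions on $[b,a']$.

- For $y\ge a$, let $\gamma_A(y)=f_u(y)$. For $y<a$, let $\gamma_A(y)$ be $d(u)$ plus the length of the path that follows the lowest ray of $A$ to column $x$ and then goes straight to $y$.
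- For $y\le b'$, let $\gamma_B(y)=f_v(y)$. For $y>b'$, use the highest ray of $B$ in the same way.

By convexity, $\gamma_A(y)$ is the least cost of following any ray of $A$ to column $x$ and then going straight to $y$. The same holds for $\gamma_B$. The difference $\gamma_A-\gamma_B$ is increasing (Lemma 3). Let $z$ be its zero, taking $z=b$ if it is always positive and $z=a'$ if it is always negative.

Separate keeps the part of $A$ below $z$ and the part of $B$ above $z$. It solves $O(1)$ quadratic equations.

**Seams:** Let adjacent entries of an exact bundle on column $x$ meet at $q$, with generator $u$ below and generator $v$ above. The extensions of $uq$ and $vq$ beyond $q$ bound a wedge, possibly a single ray. Their *seam* is the curve in this wedge on which $f_u=f_v$. It has one point on each later vertical line (Lemma 4).

An entry with two neighbors has two seams. The lower is strictly below the upper on a maximal range $[x,\xi)$ of abscissas. Each seam satisfies a linear equation in the coordinates of a point and its distance to the entry's generator, so $\xi$ can be computed in $O(1)$ time. The entry's *alarm* is the largest integer below $\xi$, or $\infty$ if that lies beyond the map. An entry is *critical* if it is first, is last, or has alarm $x$.

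**Advancing a bundle:** Advance moves an exact bundle from column $x$ to column $x+1$.

1. If the span contains a corner or $g$, the entries containing that vertex make offers to it. Clip away the part of the span whose right cell is blocked. The rest lies on the left side of one room.
2. Move each endpoint shared by two non-critical entries along their seam. Move every other endpoint along the ray of its own entry.
3. While two adjacent entries conflict, Separate them.
4. Clip the result to the right side of the room.

**Inserting a child:** Insert repeatedly cuts the child until all *pieces* have width at most $\varepsilon$. It then treats each piece as follows.

1. Clip away its overlap with retired spans. If the parent is a bundle, also clip away its overlap with the intervals that sources created in line 6.
2. For each waiting bundle whose span overlaps its own, order the two as their parents are ordered on the previous column. Separate the last entry of the lower one from the first entry of the upper one, until they no longer conflict or one bundle is empty.
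3. Let the piece wait. For each gate meeting its span, use its first or last entry to evaluate it at one point of that gate. Lower the gate's key to this value if the value is smaller.

**Cutting a bundle:** The entries of a bundle are the linked leaves of a $(2,4)$-tree, with parent pointers and pointers to both end leaves. To cut a bundle with span $[\alpha,\beta]$ and width $w>\varepsilon$, put
$$t_j=w\left(\frac13-\frac1{6(j+1)}\right)\in[w/6,\,w/3).$$
Try $j=0,1,2,\dots$ until one of these tests succeeds.

- If the leftmost subtree of height $j$ contains all entries that begin below $\alpha+t_j$, cut at $\alpha+t_j$.
- If the rightmost subtree of height $j$ contains all entries that end above $\beta-t_j$, cut at $\beta-t_j$.

The tests succeed at the root at the latest. The successful $j$ is the *order* of the cut. If the cut divides an entry, one half counts as a newly created entry.

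**Sleeping entries:** Step 2 of Advance is implicit for most entries. An *awake* entry stores its interval. A *sleeping* entry stores its seams and alarm, from which its interval can be evaluated in $O(1)$ time. Whenever an entry is created, deleted, shortened by clipping, cutting or Separate, or gains or loses a neighbor, it and its neighbors are woken.

The *due point* of an entry is the midpoint of its interval, taken on its current column if it is awake and on its alarm column if it is asleep. Each entry is filed in a list at the unit edge containing its due point, provided that point is in the map.

To perform Step 2 in round $\tau$, BWP scans the lists of the edges meeting the span. It selects the entries whose due point is interior to the span and has value below $\tau+0.9$. It computes their alarms and puts the non-critical ones to sleep. It then wakes the critical entries and their neighbors and moves them explicitly. The other entries are not touched.

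**Execution of BWP:** Suppose the sources are $(0,0)$ and $(0,1)$, and the only blocked cell nearby is $[1,2]\times[0,1]$. Both sources create the interval $[0,1]$ on column 1. Separate leaves its lower half to the first source and its upper half to the second. When this gate is expanded, Step 1 of Advance offers the value 1 to the corners $(1,0)$ and $(1,1)$, and then deletes these entries. The corners are settled shortly afterwards and create entries of their own.

## Proof

Lemmas 1 and 2 describe the function $F$. Lemmas 3 to 5 show that every retired bundle represents $F$ exactly. Lemmas 6 to 8 bound the running time, with Lemma 7 as the main geometric step. Lemma 9 extends the result from corners to all vertices.

**Lemma 1:** Let $u$ reach $q$, and let $qp$ be free. Suppose that $qp$ is eastward, or that $q$ and $p$ lie on one gate. Then $F(p)\le f_u(q)+|qp|$. The inequality is strict if $u,q,p$ are not collinear and $q$ is not a vertex.

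**Proof:** The collinear case is immediate. Otherwise, pull the path $u,q,p$ taut. The result is a convex chain in the triangle $uqp$ that bends only at corners. It is no longer than the original path, and is strictly shorter if $q$ is not a vertex. Let $cp$ be its last segment. It suffices to show that $cp$ is eastward.

If $qp$ is eastward, this holds because the direction of $cp$ lies between those of $uq$ and $qp$.

In the other case, note that the eastward cone of a vertex contains either all or none of a gate, because its boundary meets columns at integer heights. The vertex $c$ lies on a segment $ur$ with $r\in qp$, and $c\ne r$. The cone of $u$ contains $q$, and hence $r$. So the cone of $c$ contains $r$, and hence $p$. ∎

**Lemma 2:**

(a) On a gate, $F$ is either infinite throughout or $0.71$-Lipschitz. In the second case almost every point has a unique owner.

(b) If $u$ owns $p$, it owns every point of $up$ other than $u$.

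(c) If $u$ and $v$ own almost every point of intervals $I$ and $J$ on a column, no ray of $(u,I)$ properly crosses a ray of $(v,J)$.

(d) Every reachable vertex $v\notin S$ is, in one of the four directions, an endpoint of a gate along which $F(p)\to d(v)$ as $p\to v$.

**Proof:** (a) By Lemma 1, if $F$ is finite at one point of a gate, it is finite and continuous on the whole gate. Distinct functions $f_u$ agree at only finitely many points of a column to the right of their generators. So $F$ consists of finitely many arcs of these functions. Each arc has derivative at most $\sin45^\circ<0.71$ in absolute value.

(b) A better generator at a point of $up$ would give $F(p)<f_u(p)$ by Lemma 1.

(c) Suppose $up$ and $vq$ cross properly at $z$. After a small perturbation, $u$ owns $p$, $v$ owns $q$, and $z$ is not a vertex. By (b), $f_u(z)=f_v(z)$. Lemma 1 gives $F(q)<f_u(z)+|zq|=f_v(q)$, a contradiction.

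(d) Let $u$ be the last generator before $v$ on a shortest path to $v$. The segment $uv$ has no corner in its interior. By symmetry, assume that it is eastward with nonnegative slope.

If the slope is positive, each vertex inside $uv$ has two diagonally opposite free cells. Since it is not a corner, all four of its cells are free. Hence $u$ reaches the points just below $v$.

If the slope is zero, the absence of corners means that the cells along one side of $uv$ are all free. Hence $u$ reaches the points next to $v$ on that side.

In both cases $d(p)\le F(p)\le f_u(p)$ at these points, and both bounds tend to $d(v)$. ∎

**Lemma 3:** In Separate, $\gamma_A-\gamma_B$ is strictly increasing. Each entry loses only finitely many points that its generator owns.

**Proof:** For $b<y<a'$, the path defining $\gamma_A(y)$ leaves column $x$ strictly below the path defining $\gamma_B(y)$. Indeed, equality would make $u$ and $v$ the same point of column $x$, and the entries created by one vertex do not overlap. The derivative of each function is the sine of the inclination of its last leg. The leg for $A$ has the larger slope, which proves the first claim.

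Both last legs are eastward. For example, let $y>b'$. The leg for $B$ has larger slope than the highest ray of $B$. It starts weakly above, and ends weakly below, the highest ray of $A$, so its slope is at most that ray's slope.

Suppose $u$ owns a point $y>z$ of $A$. Unless its ray passes through an endpoint of the room's left side, $y$ lies on the room's right side. The last leg for $B$ is then free. By Lemma 1, or directly if $v$ is on column $x$,
$$F(y)\le\gamma_B(y)<\gamma_A(y)=f_u(y).$$
This is a contradiction. The argument for $B$ is symmetric. ∎

**Lemma 4:** Let Advance be applied to an exact bundle.

(a) Each seam has exactly one point on each later vertical line, and is unchanged if restarted from any of its points. As an entry follows its seams, its set of ray directions only shrinks.

(b) Each entry of the child lies in its projection and is reached by its generator. Each entry keeps almost every point of its projection that its generator owns.

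(c) If a critical entry has two neighbors, then one of these three entries has a generator that owns only finitely many points of the entry's projection.

**Proof:** (a) Let $u$, $v$ and $q$ be as in the definition of a seam. By Lemma 2(c), the slope of $uq$ is at least that of $vq$. If the slopes are equal, the seam is their common extension.

Otherwise, since $f_u(q)=f_v(q)$, the triangle inequality makes $f_u-f_v$ negative on the lower side of the wedge and positive on the upper side. Along a vertical line, its derivative vanishes only on the line through $u$ and $v$. So it has exactly one zero in the wedge, and its derivative there is nonnegative. At that zero, the ray from $u$ again has at least the slope of the ray from $v$. The wedge starting there is therefore contained in the original wedge. All three claims follow.

(b) Steps 1 and 4 remove only obstructed rays, with finitely many exceptions. The rays that remain cross the room and so are free. Step 3 is covered by Lemma 3.

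For Step 2, let adjacent non-critical entries have projections $[a,a']$ and $[b,b']$, and let $\sigma$ be their seam point on column $x+1$. Then $b\le\sigma\le a'$ by definition. Also $a<\sigma<b'$, because neither entry is critical. If the projections conflict, it follows that $\gamma_A(\sigma)=f_u(\sigma)=f_v(\sigma)=\gamma_B(\sigma)$. Following the seam is thus the same as applying Separate to the projections, and Lemma 3 applies.

(c) Suppose the generators of two adjacent entries each own infinitely many points of their projections. We claim that the seam separates almost all of these points. This is clear if $b=a'$.

Otherwise, apply Separate to the projections. By Lemma 3 neither is deleted, so $a<z<b'$. Paths through the common endpoint $q$ show that $\gamma_A(b)\le\gamma_B(b)$ and $\gamma_B(a')\le\gamma_A(a')$. Hence $z$ is a zero of $\gamma_A-\gamma_B$, so $f_u(z)=f_v(z)$. Thus $z$ is the seam point, and Lemma 3 proves the claim.

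If this happens on both sides of an entry, infinitely many points of column $x+1$ lie above its lower seam and below its upper seam. The entry is then not critical. ∎

**Lemma 5:** Call a point *covered* if it lies in a waiting or retired entry of its owner. The following hold for every round $\tau$.

(a) Waiting bundles have values at least $\tau-0.04$. Bundles retired in the round are exact and have values at most $\tau+0.74$.

(b) A generator or goal $v$ is settled by the end of the round if and only if $d(v)\le\tau-0.1$. Its key is then $d(v)$.

(c) At the end of the round, almost every gate point with $F\le\tau+0.9$ is covered. Almost every gate point with $F\le\tau-0.05$ is covered by a retired entry.

**Proof:** We use induction over the execution, regarding the final round as completed. Before the first round, (c) is vacuous because $F\ge1$.

*Insert is valid.* An expanded gate is contained in the union of the retired spans, and every retired span meets an expanded gate. So each component of the set removed in Step 1 of Insert has length at least 1. It can therefore only remove an end of a piece, or the whole piece. Almost every point of a retired span is already covered. On an interval created by a source we have $F\le\sqrt2$, whereas children of bundles have values at least 2. So nothing needed is lost in Step 1.

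Overlapping pieces lie on the right side of the same room, and their parents can be ordered. Retired spans have disjoint interiors. After Step 1 of Advance, a vertex interior to a span has four free cells, so it is not a corner. Children of sources never overlap children of bundles. Thus Lemma 3 applies to Step 2 of Insert. Almost every covered point stays covered, and the spans of all waiting and retired bundles on a column have disjoint interiors.

*Values within a piece are close.* Let $J$ be the span of the parent after Step 1 of Advance, and let $h$ be its value function. If the parent is a vertex $u$, take $J=\{u\}$ and $h=d(u)$. Every value of the piece has the form
$$h(y)+\sqrt{1+(y'-y)^2},\qquad y\in J,\quad y'\text{ in the span of the piece}.\tag{1}$$
Both intervals have length at most $\varepsilon$, and $h$ is 1-Lipschitz. So any two numbers of the form (1) differ by at most $3\varepsilon=0.03$.

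*Part (b).* Keys of vertices are lengths of free paths, so no vertex is settled early. Sources have the correct key from the start. Let $v\notin S$ have $d(v)\le\tau-0.1$, and take the gate from Lemma 2(d). Its points near $v$ have $F\le\tau-0.06$. By (c) for the previous round, almost all of them are covered by retired entries. One of these entries contains $v$ and has offered it $d(v)$.

*Part (a).* A bundle waiting at the start of the round meets a gate whose key exceeds $\tau-\varepsilon$. That key is at most one of the bundle's values at insertion. By (1), all its values are at least $\tau-0.04$. Children created during the round have values at least $\tau+0.89$, so they make no further gate eligible in this round.

Now let a gate $e$ be expanded. Its key shows that $F\le\tau$ at some point of $e$, so $F\le\tau+0.71$ on all of $e$. Let $Y$ be a waiting bundle whose span meets $e$. For $y'$ in this span, let $G(y')$ be the minimum of (1) over all $y\in J$ with $|y'-y|\le1$. The function $G$ is continuous and is at most the value stored in $Y$, wherever there is one. By Lemma 1, $F\le G$.

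By (c) for the previous round and the disjointness of spans, almost every point of the span with $F\le\tau+0.89$ is covered by $Y$ itself. Applied to a point of $e$, this gives a point where $G\le\tau+0.71$. By (1), $F\le G\le\tau+0.74$ on the whole span. So $Y$ covers almost every point of its span. It therefore has no gaps, and its values equal the continuous function $G$. Hence $Y$ is exact.

Consecutive bundles retired by $e$ touch. This is because almost every point of $e$ is covered, and a previously retired span that meets $e$ contains an endpoint of $e$. They touch inside $e$, where $F$ is continuous. So merging preserves exactness.

*Part (c).* Almost every gate point with $F\le\tau-0.05$ was covered before the round. If its entry was waiting, then by (1) its gate had key below $\tau$. The entry is therefore retired in this round.

Let $p$ be a gate point with owner $u$ and $F(p)\le\tau+0.9$. If $u$ is on the previous column, then $d(u)\le\tau-0.1$, so $u$ has created an entry containing $p$. Otherwise $up$ crosses the previous column at a point $q$. By Lemma 2(b), $u$ owns $q$ and $F(q)\le\tau-0.1$. For almost every $p$, the point $q$ lies in a retired entry of $u$, and Lemma 4(b) places $p$ in its child. In both cases Insert leaves almost every such $p$ covered. ∎

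From now on, $M$ is the total number of expanded gates and settled vertices.

**Lemma 6:** BWP creates $O(M)$ entries, performs $O(M)$ advances, cuts and merges, and puts entries to sleep $O(M)$ times. Apart from tree operations and $O(1)$ work per round, it takes $O(M)$ time.

**Proof:** After line 9, any two consecutive bundles have joint width greater than $\varepsilon/6$. So each gate produces $O(1)$ children. A child has width at most $2+\varepsilon$, and each cut leaves parts of at most $5/6$ of the previous width. So a child yields $O(1)$ pieces and $O(1)$ new entries.

Children lie within constant distance of their parents. Hence only $O(1)$ pieces, retired spans and newly created entries ever appear near any unit edge. We list the spans at the edges they meet, so overlaps are found in $O(1)$ time. Finite pending keys are within $O(1)$ of $\tau$, so buckets of width $\varepsilon$ give constant-time queue operations.

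We next check the selection rule for a bundle $X$ on column $x$.

- An entry of $X$ that is awake or has alarm $x$ is selected, since its values are at most $\tau+0.74$.
- An entry of another bundle on column $x$ is not selected, since spans have disjoint interiors.
- An entry on an earlier column can be filed on column $x$ only if it is asleep. By Lemma 4(a), the ray to its due point passes through its current interval. By Lemma 5(a), its value at the due point is at least $\tau-0.04+1$, so it is not selected.

The rule thus finds exactly the required entries, and no alarm is missed. Each filing is scanned $O(1)$ times, because only $O(1)$ retired spans meet its edge.

Each advance has at most two critical end entries. By Lemmas 4(c) and 5(a), any other critical entry can be charged to an entry, itself or a neighbor, that is never retired again. An entry receives at most three such charges. So entries are critical $O(M)$ times in total.

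Each call to Separate resolves a conflict or deletes an entry. Only $O(1)$ conflicts arise per critical entry, per deletion, and per pair of overlapping pieces. Clipping costs $O(1)$ plus the number of deletions. Each of these events wakes $O(1)$ entries, and every sleep follows a waking.

Finally, consider the offers. A corner in the span is either an end of the span or the point where Step 1 of Advance clips, so its entries are found at no extra cost. The entries containing $g$ are found by scanning the whole bundle. This happens at most twice per direction. ∎

For a bundle with at least $k$ entries, let $L_k$ be the mean of the lower endpoints of its first $k$ entries. Let $U_k$ be the mean of the upper endpoints of its last $k$ entries. Its *$k$-width* is $c_k=U_k-L_k$. For a smaller bundle, put $c_k=0$. The $k$-width is at most the width, and it cannot increase when entries are shortened or deleted.

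**Lemma 7:** Advance increases the $k$-width of a retired bundle by $O(k^{-1/2})$.

**Proof:** The *age* of an entry is one more than the number of columns it has advanced since its creation. The rays of an entry of age $a$ extend at least $a$ columns to the left.

Rays have slope in $[-1,1]$, so an entry of age at most $a$ was created within distance $O(a)$ of the bundle. Only $O(1)$ entries are ever created near a unit edge. The bundle therefore has $O(a^2)$ entries of age at most $a$. Among any $k$ of its entries, the $i$-th youngest has age $\Omega(\sqrt i)$, and so
$$\sum\frac1{\text{age}}=O(\sqrt k).\tag{2}$$

We may assume that the child has at least $k$ entries. Let $B_1,\dots,B_k$ be its first $k$ entries and $A_1,\dots,A_k$ its last $k$ entries, both in increasing order. Consider them before the move. Let $\rho_i$ be the highest ray of $A_i$, and let $\rho_i'$ be the lowest ray of $B_i$. On column $x$, $\rho_i$ lies above $\rho_i'$ by some $\Delta_i\in(0,\varepsilon]$. The mean of the $\Delta_i$ is at most the old $k$-width.

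By Lemma 2(c), $\rho_i$ and $\rho_i'$ do not cross. Following them to the left gives
$$\operatorname{slope}(\rho_i)-\operatorname{slope}(\rho_i')\le\frac{\varepsilon}{\min\{\operatorname{age}(A_i),\operatorname{age}(B_i)\}}.$$

The new intervals lie in their projections. So the new $k$-width is at most the mean of $\Delta_i+\operatorname{slope}(\rho_i)-\operatorname{slope}(\rho_i')$. By (2), this exceeds the old $k$-width by $O(k^{-1/2})$. ∎

**Lemma 8:** All tree operations together take $O(M)$ time.

**Proof:** In a $(2,4)$-tree, rebalancing after a given node gains or loses a child takes $O(1)$ amortized time (Huddleston and Mehlhorn 1982). A suitable potential gives weights $3,1,0,2,4$ to nodes of degrees $1,\dots,5$. Deletions therefore cost $O(M)$ in total.

To concatenate trees with $k_1$ and $k_2$ leaves, climb from the facing end leaves until one root is reached, and attach it to the other tree. This costs $O(1+\log\min\{k_1,k_2\})$ amortized time.

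A cut of order $j$ costs $O((j+1)^2)$ amortized time. Its tests and the search for the cut position inspect $O(j+1)$ subtrees of height at most $j$, each by descending to an end leaf. We then detach the extreme subtree of height $j$, split it, and concatenate its inner part with the rest.

*Counting cuts.* Fix $j\ge1$ and put $k=2^{j-1}$. Define
$$\psi(c)=\big(\max\{0,\,c-\varepsilon/6\}\big)^2,\qquad \Phi=\sum\psi(c_k),$$
where the sum is over the bundles currently stored. The function $\psi$ is nondecreasing and superadditive.

Bundles created in line 6 raise $\Phi$ by $O(1)$ if $k=1$, and not at all if $k>1$. Clipping and Separate do not raise it. A merge produces width at most $\varepsilon/6$, so it does not raise $\Phi$ either. All widths are at most $2+\varepsilon$, so by Lemma 7 an advance raises $\Phi$ by $O(k^{-1/2})$.

No cut raises $\Phi$. This is clear if at most one part has $k$ or more entries. If both do and the cut is at $y$, their $k$-widths are at most $y-L_k$ and $U_k-y$, and superadditivity applies. The total increase of $\Phi$ is thus $O(M/\sqrt k)$.

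Now take a cut of order exactly $j$, say at $y=\alpha+t_j$. Both tests failed at $j-1$. So the first $k$ entries begin below $\alpha+t_{j-1}$, and the last $k$ end above $\beta-t_{j-1}$. Therefore
$$c':=y-L_k\ge t_j-t_{j-1}\ge\frac{\varepsilon}{6j(j+1)},\qquad c'':=U_k-y\ge\frac\varepsilon3.$$
The cut lowers $\Phi$ by at least
$$\psi(c'+c'')-\psi(c')-\psi(c'')\ge2c'\left(c''-\frac\varepsilon6\right)\ge\frac{\varepsilon^2}{18j(j+1)}.$$

Since $\Phi\ge0$, there are $O(Mj^22^{-j/2})$ cuts of order $j$. By Lemma 6 there are $O(M)$ cuts of order zero. All cuts together cost
$$O\Big(M+M\sum_{j\ge1}j^42^{-j/2}\Big)=O(M).$$

*Counting merge costs.* Let $\Psi$ be the sum of $\log_2(\text{number of entries})$ over the nonempty bundles currently stored. A cut of order $j$ has a part with at most $4^j$ entries, so it raises $\Psi$ by at most $2j$. These increases total $O(M)$. A merge lowers $\Psi$ by at least $\log_2\min\{k_1,k_2\}-1$, and no other operation raises it. The $O(M)$ merges therefore cost $O(M)$. ∎

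**Theorem 1:** On a real RAM with square roots and rounding of polynomially bounded numbers, given a 2D map of $N$ free and blocked cells, BWP returns a Euclidean shortest path from $S$ to a vertex $g$, or reports that none exists, in $O(N)$ time and space. If $g$ is reachable, the time is $O(N_g)$, where $N_g$ is the number of free cells containing a point $p$ with $d(p)\le d(g)+1$.

**Proof:** By Lemma 5(b), every settled vertex has its true distance, and $g$ is settled exactly when it is reachable. The predecessor $u$ of a settled vertex $v\notin S$ is joined to it by a free segment, with $d(v)=d(u)+|uv|$. So the predecessors give a shortest path.

By Lemmas 6 and 8, the time is $O(M)$ plus the number of rounds. We have $M=O(N)$. A shortest path has length at most $\sqrt2$ in any one cell. Hence all finite values of $d$ and $F$ are $O(N)$, and so is the number of rounds.

If $g$ is reachable, the last round has $\tau\le d(g)+0.11$. Every expanded gate contains a point with $d\le F\le\tau$, and every settled vertex has $d\le\tau$. So $M=O(N_g)$. There are $O(1+d(g))=O(N_g)$ rounds. Standard lazy initialization of arrays avoids touching the rest of the map. ∎

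The bound $O(N)$ is optimal. In a serpentine maze, freeing any one of $\Omega(N)$ wall cells shortens the optimal path, so a correct algorithm must inspect them.

It remains to compute distances at the other vertices. BWP passes most of them without examining the sleeping entries that contain them. We recover them afterwards.

**Lemma 9:** After $O(N)$ preprocessing, the following holds. Let $T$ be a trapezoid in the map whose vertical sides lie on columns $\ell\ge1$ apart and have length at most $h$. Let its lower side have slope in $[-1,1]$. Then the $K$ vertices of the grid in $T$ can be listed in $O(1+\ell h+K)$ time.

**Proof:** For each power of two $Q\le2W$, generate the Farey fractions of order $Q$ in increasing order, from 0 until $\min\{1,2H/Q\}$ is reached. There are $O(QH)$ of them, and the next-term recurrence produces each in $O(1)$ time. Consecutive fractions $n/m<n'/m'$ satisfy $mn'-nm'=1$ and $m+m'>Q$ (Hardy and Wright 1979, Chapter III).

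For each multiple $\mu'$ of $1/Q^2$ in this range, take the two consecutive fractions that enclose it. Store the one on the same side of their mediant as $\mu'$, and call it $n/m$. It satisfies $|m\mu'-n|\le1/Q$. Also store an integer solution of $my-nx=1$, which the other fraction supplies. Negative slopes are handled by reflection. The tables take $O(\sum_QQH)=O(N)$ time and space.

Given $T$, choose $Q$ with $\ell\le Q<2\ell$ by table lookup. The slope $\mu$ of its lower side satisfies $|\mu|\le\min\{1,2H/Q\}$. Round $\mu$ toward zero to a multiple of $1/Q^2$. The table gives coprime $m\le Q$ and $n$ with $|m\mu-n|\le2/Q$.

On $T$, the function $my-nx$ ranges over an interval of length at most $2\ell/Q+Qh\le2+2\ell h$. For each integer in this interval, the vertices with that value form a known arithmetic progression with step $(m,n)$. Its intersection with $T$ is found by $O(1)$ roundings. ∎

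**Theorem 2:** In the model of Theorem 1, for any nonempty set $S$ of source vertices in free space, the distances $d(v)$ of all vertices can be computed in $O(N)$ time and space. A shortest-path predecessor is also obtained for every reachable vertex outside $S$.

**Proof:** Run BWP without a goal. By Lemmas 2(d) and 5(c), every reachable vertex $v\notin S$ lies in a retired entry whose value at $v$ is $d(v)$. Every retired entry containing $v$ has value at least $d(v)$ there. It therefore suffices to list all incidences between retired entries and vertices, and to keep the best value at each vertex.

Entries that Advance clips or moves explicitly can be checked directly. There are $O(N)$ such events, and each interval contains at most one vertex.

The remaining incidences belong to the $O(N)$ sleeps. Consider one sleep of an entry $A$, and let $x_1,\dots,x_2$ be the columns that $A$ leaves during it. If there is at most one such column, check it directly. Otherwise form a trapezoid $T$ between columns $x_1$ and $x_2$. Its upper side lies on the ray of $A$'s upper neighbor to their common endpoint on column $x_2$. Its lower side is defined in the same way from the lower neighbor.

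The neighbors of $A$ do not change during the sleep, and their sets of ray directions only shrink. So on each of these columns, the cross-section of $T$ contains the interval of $A$ and lies in the union of the three adjacent intervals.

Each retired interval is used in this way by at most three trapezoids. Retired intervals on a column have disjoint interiors. Hence each vertex lies in $O(1)$ trapezoids, and the lengths of all their cross-sections on columns sum to $O(N)$.

A trapezoid with horizontal extent $\ell$ and longer vertical side $h$ contributes at least $\ell h/2$ to this sum. So $\sum\ell h=O(N)$, and Lemma 9 lists the vertices of the grid in all trapezoids in $O(N)$ time. For each listed vertex, the seams of $A$ decide in $O(1)$ time whether it lies in $A$. ∎

## Conclusion & Future Work

On a 2D map of free and blocked cells, and on a real RAM with square roots and rounding, the Euclidean optimum over all homotopy classes has the same worst-case complexity as a grid search. The same holds for the exact geodesic distance transform from any set of source vertices.

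BWP has not been implemented. Its constants were chosen to simplify the proofs, and we make no claim that it is faster than HVG or ANYA in practice. Like other exact Euclidean planners, it compares sums of square roots at unit cost, so the results are not bounds on bit complexity. Open questions include whether rounding can be avoided, and whether a goal-directed heuristic can be added while keeping constant amortized time per explored cell.

## References

Breu, H.; Gil, J.; Kirkpatrick, D.; and Werman, M. 1995. Linear time Euclidean distance transform algorithms. *IEEE TPAMI* 17(5).

Chan, T. M. 2026. Triangulating a polygon with holes in optimal (deterministic) time. arXiv:2603.21617.

Daniel, K.; Nash, A.; Koenig, S.; and Felner, A. 2010. Theta\*: Any-angle path planning on grids. *JAIR* 39.

Dial, R. B. 1969. Algorithm 360: Shortest-path forest with topological ordering. *CACM* 12(11).

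Gudmundsson, J.; Sha, Y.; and Wong, S. 2026. Linear time single-source shortest path algorithms in Euclidean graph classes. arXiv:2603.22948.

Han, J.; Uras, T.; and Koenig, S. 2020. Toward a string-pulling approach to path smoothing on grid graphs. *SoCS*.

Harabor, D.; Grastien, A.; Öz, D.; and Aksakalli, V. 2016. Optimal any-angle pathfinding in practice. *JAIR* 56.

Hardy, G. H.; and Wright, E. M. 1979. *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press.

Henzinger, M. R.; Klein, P.; Rao, S.; and Subramanian, S. 1997. Faster shortest-path algorithms for planar graphs. *JCSS* 55(1).

Hershberger, J.; and Snoeyink, J. 1994. Computing minimum length paths of a given homotopy class. *Computational Geometry* 4(2).

Hershberger, J.; and Suri, S. 1999. An optimal algorithm for Euclidean shortest paths in the plane. *SIAM J. Comput.* 28(6).

Hoffmann, K.; Mehlhorn, K.; Rosenstiehl, P.; and Tarjan, R. E. 1986. Sorting Jordan sequences in linear time using level-linked search trees. *Information and Control* 68.

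Huddleston, S.; and Mehlhorn, K. 1982. A new data structure for representing sorted lists. *Acta Informatica* 17.

Ibrahim, I.; Gillis, J.; Decré, W.; and Swevers, J. 2024. Exact wavefront propagation for globally optimal one-to-all path planning on 2D Cartesian grids. arXiv:2409.11545.

Lozano-Pérez, T.; and Wesley, M. A. 1979. An algorithm for planning collision-free paths among polyhedral obstacles. *CACM* 22(10).

Mitchell, J. S. B.; Mount, D. M.; and Papadimitriou, C. H. 1987. The discrete geodesic problem. *SIAM J. Comput.* 16(4).

Senthil Kumar, G. K.; Aine, S.; and Likhachev, M. 2021. Euclidean distance-optimal post-processing of grid-based paths. arXiv:2105.03833.

Wang, H. 2021. A new algorithm for Euclidean shortest paths in the plane. *STOC*. arXiv:2102.12589.

Zou, Y.; and Borst, C. 2026. Optimal any-angle path planning in static and dynamic environments. arXiv:2607.00065.
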